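# The Universal Coding Redundancy of Noisy Data for Every Known Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider universal compression of $n$ symbols that are generated by an unknown memoryless source over $k$ letters and then passed through a known memoryless channel. Shamir, Tjalkens, and Willems showed that the channel cannot increase the redundancy. We determine how much it decreases it. For every channel and every block length, both the average and the individual sequence minimax redundancies are within $6k$ nats of one explicit quantity: the classical Fisher volume formula, maximized over subsets of the input alphabet. The channel may be singular, may have zero entries and any number of outputs, and may depend on $n$. We then bound the decrease, to within a factor of two and an additive $O(k)$, by the eigenvalues of a single matrix. For all $k=o(n)$, this gives a necessary and sufficient condition for the decrease to be negligible in first order. Finally, we evaluate the redundancy for several channels, one of which produces a $\log\log n$ term with only three letters.**

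## I. Introduction

A universal code pays for not knowing the parameters of the source. For a memoryless (i.i.d.) source over $k$ letters and a block of $n\gg k$ symbols, the price is about $\frac12\ln(n/k)$ nats per parameter. Often the encoder sees the source only through a device with known error statistics, such as a character recognizer that confuses similar letters. Some parameters then become hard to see and others become invisible. We ask what the price of universality is in this situation.

The question was raised by Shamir, Tjalkens, and Willems [10]. Their main theorem states that, up to integer length constraints, the maximin redundancy of the noisy data is at most that of the clean data. They also showed that the first order term survives when the smallest eigenvalue of a Gram matrix of the channel is not too small, and they estimated the decrease for symmetric and binary channels. They identified two causes of a decrease, loss of parameters and shrinkage of their range, and left its size for a general channel open.

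For a *fixed* regular family and $n\to\infty$, the redundancy is given by the Fisher volume formulas of Clarke and Barron [2] and Rissanen [8]. Xie and Barron [13], [14] treated the whole simplex of clean sources. Takeuchi and Barron [12] obtained the individual sequence redundancy of mixture families on the whole simplex; the noisy sources considered here form such a family. Precise expansions for constrained letter probabilities are due to Drmota and Szpankowski [5] in the binary case, and to Drmota, Shamir, and Szpankowski [4] for non-binary and large alphabets. These formulas cannot hold uniformly over channels. As a channel approaches a singular one, the logarithm of its Fisher volume tends to $-\infty$, while the redundancy stays nonnegative.

Three nonasymptotic results are close to our subject. Haussler and Opper [6] bounded redundancy in terms of Hellinger distances. Compton *et al.* [3] showed that mixtures of $k$ arbitrary distributions have local Hellinger entropy $O(k)$, and derived optimal estimation rates for the worst choice of the distributions. Mourtada [7] expressed the individual sequence redundancy of a convex Gaussian location model through its intrinsic volumes of all dimensions. The last result is a Gaussian counterpart of the formula proved here, although the noisy sources have a curved geometry and need different arguments.

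We show that one change makes the Fisher volume formula valid for all channels and all block lengths, to within an absolute constant per input letter. The formula must be maximized over the subsets $S$ of the input alphabet. For $n\ge k$, the total decrease in redundancy is then

$$\min_S\left\{\frac{k-|S|}{2}\ln\frac nk+\ln\frac1{v_S}\right\}$$

to within $8k$ nats, where $v_S$ is the fraction of the Fisher volume of the sources over $S$ that survives the channel. The two terms measure the two effects described in [10]. The error is negligible relative to the clean redundancy throughout the regime $k=o(n)$ of that paper. From this formula we derive a necessary and sufficient condition for the first order term to survive.

Section II fixes the notation. Section III states and proves the main theorem. Section IV gives the eigenvalue condition and a bound for most sources. Specific channels are treated in Section V.

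## II. Notation and System Description

The input alphabet is $\mathcal X=\{1,\dots,k\}$ with $k\ge2$, and the output alphabet $\mathcal Y$ is any finite set. The channel is the matrix $\mathbf P=[P_{yx}]$, where $P_{yx}=\Pr(Y=y\mid X=x)$. Its columns are $\mathbf p_1,\dots,\mathbf p_k$, and zero rows are deleted. A source is a point $\theta$ of the probability simplex $\Lambda$. The noisy symbols are i.i.d. with distribution $\psi=\mathbf P\theta\in\Xi\triangleq\mathbf P\Lambda$, and we write $p_\theta(y^n)=\prod_i\psi_{y_i}$.

Logarithms are natural. A code is identified with a probability assignment $Q$ on $\mathcal Y^n$; integer lengths add at most one bit per block. The average redundancy of $Q$ and the minimax redundancy are

$$R_n(Q,\theta)\triangleq\frac1nD(p_\theta\|Q),\qquad R_n(\Xi)\triangleq\min_Q\max_{\theta}R_n(Q,\theta).$$

The latter equals the maximin redundancy [9]. The individual sequence minimax redundancy is [11]

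$$R_n^*(\Xi)\triangleq\frac1n\min_Q\max_{\theta,y^n}\ln\frac{p_\theta(y^n)}{Q(y^n)}=\frac1n\ln\sum_{y^n}\max_\theta p_\theta(y^n),\tag{1}$$

and it is at least $R_n(\Xi)$. The clean redundancy $R_n(\Lambda)$ corresponds to $\mathbf P=\mathbf I$. In this notation, Theorem 1 of [10] reads $R_n(\Xi)\le R_n(\Lambda)$.

Throughout, $S$ is a nonempty subset of $\mathcal X$ and $s=|S|$. Let $\Lambda_S$ be the set of sources with support exactly $S$, with $s-1$ of the letter probabilities as coordinates. The Fisher information of one noisy symbol, and the Fisher volume of a set $\mathcal E\subseteq\Lambda_S$, are

$$\mathcal I_S(\theta)\triangleq\sum_{y:\psi_y>0}\frac{\nabla\psi_y\nabla\psi_y^T}{\psi_y},\qquad J_S(\mathcal E)\triangleq\int_{\mathcal E}\sqrt{\det\mathcal I_S(\theta)}\,d\theta .$$

Put $J_S=J_S(\Lambda_S)$. Empty determinants equal 1 and integration over a single point is evaluation, so $J_S=1$ when $s=1$. For clean data, $\det\mathcal I_S=1/\prod_{x\in S}\theta_x$ and the volume is $\pi^{s/2}/\Gamma(s/2)$. Define

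$$v_S\triangleq\frac{\Gamma(s/2)}{\pi^{s/2}}J_S,\qquad M_S\triangleq\left(\frac n{2\pi}\right)^{(s-1)/2}J_S .$$

We also use the $k\times k$ matrix

$$\mathbf F(t)\triangleq\mathbf P^T\operatorname{diag}(\mathbf Pt)^{-1}\mathbf P,\qquad t\in(0,\infty)^k .$$

For $\theta\in\Lambda_{\mathcal X}$ we have $\mathbf F(\theta)\theta=\mathbf 1$, the all-ones vector. In the basis $e_1-e_k,\dots,e_{k-1}-e_k,\theta$, which has determinant 1, the quadratic form $\mathbf F(\theta)$ is therefore block diagonal, with blocks $\mathcal I_{\mathcal X}(\theta)$ and 1. Hence $\det\mathcal I_{\mathcal X}(\theta)=\det\mathbf F(\theta)$. Applying this to the columns in $S$ and using the Cauchy–Binet formula gives

$$\det\mathcal I_S(\theta)=\sum_U\frac{d_U^2}{\prod_{y\in U}\psi_y}.\tag{2}$$

Here $d_U$ is the minor of $\mathbf P$ with rows $U$ and columns $S$, and $U$ ranges over the sets of $s$ outputs with $d_U\ne0$. Finally, the Cauchy–Schwarz inequality gives

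$$\frac{(\mathbf Pz)_y^2}{(\mathbf Pt)_y}\le\sum_xP_{yx}\frac{z_x^2}{t_x},\qquad z\in\mathbb R^k.\tag{3}$$

Summing over $y$ shows that $\mathbf F(t)\preceq\operatorname{diag}(1/t_x)$. In particular, $0\le v_S\le1$.

## III. A Two-Sided Maximin Bound

Define

$$\Phi_n\triangleq\max_S\left\{\frac{s-1}2\ln\frac n{2\pi}+\ln J_S\right\},\qquad\Delta_n\triangleq\min_S\left\{\frac{k-s}2\ln\frac nk+\ln\frac1{v_S}\right\}.$$

*Theorem 1:* For every channel $\mathbf P$ and every $n\ge1$,

$$\Phi_n-6k\le nR_n(\Xi)\le nR_n^*(\Xi)\le\Phi_n+k.\tag{4}$$

If $n\ge k$, the decrease in redundancy satisfies

$$\big|\,n[R_n(\Lambda)-R_n(\Xi)]-\Delta_n\big|\le8k.\tag{5}$$

The two sides of (4) come from the following stronger statements.

*Theorem 2:* For every channel, every $n\ge1$, and every $\beta\ge1$,

$$nR_n^*(\Xi)\le\ln\sum_S\beta^{k-s}M_S+\frac k{2e\beta^2}.\tag{6}$$

*Theorem 3:* For every channel, every $n\ge1$, every code $Q$, and every measurable $\mathcal E\subseteq\Lambda_S$ with $J_S(\mathcal E)>0$,

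$$\sup_{\theta\in\mathcal E}nR_n(Q,\theta)\ge\frac{s-1}2\ln n+\ln J_S(\mathcal E)-6s.\tag{7}$$

The order of the error in (4) cannot be reduced. Already for clean data and fixed $k$, the two redundancies in (4) differ by $(k-1)/2+o(1)$ [13], [14]. The numerical constants are not optimized, and for a fixed channel the asymptotic expansions cited in Section I are more precise than (4).

Theorem 2 does retain the exact asymptotic constant. Suppose that $\mathbf P$ has rank $k$, and let $n_0=\max_{S\ne\mathcal X}(J_S/J_{\mathcal X})^{2/(k-s)}$. The sum in (6) is then at most $M_{\mathcal X}(1+\beta\sqrt{2\pi n_0/n})^k$. For $n\ge n_0$, the choice $\beta=(n/n_0)^{1/6}$ gives

$$nR_n^*(\Xi)\le\frac{k-1}2\ln\frac n{2\pi}+\ln J_{\mathcal X}+3k\left(\frac{n_0}n\right)^{1/3}.$$

This is the upper bound of [8], [12] with an explicit remainder.

*Proof of Theorem 1:* We have $\Phi_n=\max_S\ln M_S$. The left inequality in (4) follows from Theorem 3 with $\mathcal E=\Lambda_S$ for a maximizing $S$. The right inequality follows from Theorem 2 with $\beta=1$, since there are fewer than $2^k$ sets $S$ and $\ln2+1/(2e)<1$.

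Next, write

$$M_S=\omega_s\left(\frac nk\right)^{(s-1)/2}v_S,\qquad\omega_s=\frac{\sqrt\pi\,(k/2)^{(s-1)/2}}{\Gamma(s/2)}.$$

The inequality $\Gamma(u+\frac12)\le\sqrt u\,\Gamma(u)$ gives $\omega_{s+1}/\omega_s\ge\sqrt{k/s}$. Together with Stirling's bounds

$$1\le\frac{\Gamma(u)}{\sqrt{2\pi}\,u^{u-1/2}e^{-u}}\le e^{1/(12u)},\qquad u>0,\tag{8}$$

this yields $1=\omega_1\le\omega_s\le\omega_k\le e^{k/2}$. Thus (4) implies

$$-6k\le nR_n(\Xi)-\frac{k-1}2\ln\frac nk+\Delta_n\le\frac{3k}2.\tag{9}$$

For $\mathbf P=\mathbf I$ and $n\ge k$ we have $\Delta_n=0$. Subtracting the two instances of (9) proves (5). ■

### A. The Upper Bound

We use the geometric form of Barthe's reverse Brascamp–Lieb inequality [1]. Let $w_j$ be finitely many unit vectors in a Euclidean space $V$, and let $h_j>0$ satisfy $\sum_jh_jw_jw_j^T=\mathrm{Id}_V$. Let $f_j\ge0$ be integrable functions on $\mathbb R$. If a measurable $G\ge0$ satisfies $G(\sum_jh_j\xi_jw_j)\ge\prod_jf_j(\xi_j)^{h_j}$ for all real $\xi_j$, then $\int_VG\ge\prod_j(\int f_j)^{h_j}$.

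We need the following consequence. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto a subspace $V$ of dimension $d\ge1$. Put $h_j=\|\Pi e_j\|^2$, so that $\sum_jh_j=d$. Let $g_j:\mathbb R\to[0,1]$ be integrable and log-concave with $g_j(0)=1$, and define

$$G(z)=\sup\Big\{\prod_jg_j(u_j):\Pi u=z\Big\},\qquad z\in V.$$

This function is log-concave, hence measurable, and

$$\int_VG\ge\prod_{j:h_j>0}\left(h_j^{-1/2}\int_{\mathbb R}g_j^{1/h_j}\right)^{h_j}.\tag{10}$$

To obtain (10), take $w_j=\Pi e_j/\sqrt{h_j}$, $f_j(\xi)=g_j(\sqrt{h_j}\,\xi)^{1/h_j}$, and $u_j=\sqrt{h_j}\,\xi_j$, with $u_j=0$ when $h_j=0$.

*Proof of Theorem 2:* For $\theta\in\Lambda_S$ with $p_\theta(y^n)>0$, let

$$\hat{\mathcal I}_S(\theta)=\sum_{i=1}^n\nabla\ln\psi_{y_i}\,(\nabla\ln\psi_{y_i})^T$$

be the observed information. We show that every sequence $y^n$ satisfies

$$\max_\theta p_\theta(y^n)\le e^{k/(2e\beta^2)}\sum_S\frac{\beta^{k-s}}{(2\pi)^{(s-1)/2}}\int_{\Lambda_S}p_\theta(y^n)\sqrt{\det\hat{\mathcal I}_S(\theta)}\,d\theta,\tag{11}$$

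where the integrand is zero if $p_\theta(y^n)=0$.

This suffices. Under $p_\theta$, the matrix $\hat{\mathcal I}_S$ is a sum of $n$ i.i.d. matrices of rank at most one, each with mean $\mathcal I_S$. The Cauchy–Binet formula therefore gives

$$E_\theta\det\hat{\mathcal I}_S=\binom n{s-1}(s-1)!\,\det\mathcal I_S\le n^{s-1}\det\mathcal I_S.$$

Summing (11) over $y^n$, and using Jensen's inequality and (1), gives (6).

*Step 1: A subspace attached to the sequence.* Fix $y^n$. Let $\hat\theta$ maximize $p_\theta(y^n)$, let $T$ be its support, and put $d=|T|-1$. If $d=0$, the term $S=T$ alone proves (11). Assume that $d\ge1$.

For $\theta$ in the closure $\bar\Lambda_T$, define the affine functions $\ell_i(\theta)=(\mathbf P\theta)_{y_i}/(\mathbf P\hat\theta)_{y_i}$. The point $\hat\theta$ is an interior maximizer of $\sum_i\ln\ell_i$ on $\bar\Lambda_T$, so the derivative in the direction $\theta-\hat\theta$ vanishes. That is, $\sum_i(\ell_i(\theta)-1)=0$. Whenever all $\ell_i(\theta)>0$, it follows that

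$$\frac{p_\theta(y^n)}{p_{\hat\theta}(y^n)}=\prod_{i=1}^ng(\ln\ell_i(\theta)),\qquad g(u)\triangleq\exp(1+u-e^u).\tag{12}$$

Let $b=\beta\sqrt{2\pi}$ and

$$\zeta(\theta)=\Big(\big(\ell_i(\theta)-1\big)_{i\le n},\ \big(b^{-1}(1-\theta_x/\hat\theta_x)\big)_{x\in T}\Big)\in\mathbb R^{n+|T|}.$$

This map is affine and injective, and it vanishes at $\hat\theta$. It therefore maps the affine hull of $\Lambda_T$ onto a $d$-dimensional subspace $V$. We apply (10) to $V$, using $g$ in the first $n$ coordinates and $g_0(u)=e^{-u/b}\,1\{u\ge0\}$ in the remaining ones.

With $a=1/h$, (8) gives

$$h^{-1/2}\int g^{1/h}=\sqrt a\,e^aa^{-a}\Gamma(a)\ge\sqrt{2\pi}.$$

Also $h^{-1/2}\int g_0^{1/h}=\sqrt{2\pi\beta^2h}$, and $(\beta^2h)^{h/2}\ge e^{-1/(2e\beta^2)}$ because $u\ln u\ge-1/e$. Consequently,

$$\int_VG\ge(2\pi)^{d/2}e^{-k/(2e\beta^2)}.\tag{13}$$

*Step 2: A surface that projects onto $V$.* Let $\Sigma$ consist of the points

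$$\sigma(\theta,\nu)=\big((\ln\ell_i(\theta))_{i\le n},\ (\nu_x)_{x\in T}\big),$$

where $\theta\in\bar\Lambda_T$, all $\ell_i(\theta)>0$, and $\nu_x\ge0$ and $\nu_x\theta_x=0$ for every $x\in T$. We claim that $\Pi\Sigma=V$.

Given $z\in V$, let $\theta$ minimize

$$\sum_i(\ell_i\ln\ell_i-\ell_i)-\langle z,\zeta\rangle$$

over $\bar\Lambda_T$. All $\ell_i(\theta)$ are positive, since otherwise the derivative toward $\hat\theta$ would be $-\infty$. By the Karush–Kuhn–Tucker conditions, there are $\mu_x\ge0$ with $\mu_x\theta_x=0$ such that

$$\sum_i\dot\ell_i\ln\ell_i(\theta)-\langle z,\dot\zeta\rangle-\sum_{x\in T}\mu_x\delta_x=0$$

for every $\delta\in\mathbb R^T$ with $\sum_x\delta_x=0$. Dots denote derivatives in the direction $\delta$. With $\nu_x=b\hat\theta_x\mu_x$, this equation reads $\langle\sigma(\theta,\nu)-z,\dot\zeta\rangle=0$. Since $\dot\zeta$ ranges over $V$, we obtain $\Pi\sigma(\theta,\nu)=z$.

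*Step 3: The supremum defining $G$ is attained on $\Sigma$.* The function $u\mapsto-\sum_j\ln g_j(u_j)$ is convex, and $\zeta(\theta)$ is a subgradient of it at $\sigma(\theta,\nu)$. This is checked one coordinate at a time:

- In coordinate $i\le n$, the derivative is $\ell_i(\theta)-1$.
- If $\nu_x>0$, the derivative is $1/b$, which equals $\zeta_x(\theta)$ because $\theta_x=0$.
- If $\nu_x=0$, the subdifferential is $(-\infty,1/b]$, which contains $\zeta_x(\theta)$.

As $\zeta(\theta)\in V$, the point $\sigma(\theta,\nu)$ minimizes this convex function among all points with the same projection. By (12),

$$G(\Pi\sigma(\theta,\nu))=\frac{p_\theta(y^n)}{p_{\hat\theta}(y^n)}\exp\Big(-\frac1b\sum_x\nu_x\Big).\tag{14}$$

*Step 4: Integration.* The set $\Sigma$ is the union of the images under $\sigma$ of $\Lambda_S\times[0,\infty)^{T\setminus S}$, over those $S\subseteq T$ for which $p_\theta(y^n)>0$ on $\Lambda_S$. Each such parameter set has dimension $d$, and the Gram determinant of the derivative of $\sigma$ on it is $\det\hat{\mathcal I}_S(\theta)$. Orthogonal projection does not increase $d$-dimensional volume. Step 2, the area formula, and (14) thus give

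$$\int_VG\le\sum_{S\subseteq T}b^{|T|-s}\int_{\Lambda_S}\frac{p_\theta(y^n)}{p_{\hat\theta}(y^n)}\sqrt{\det\hat{\mathcal I}_S(\theta)}\,d\theta .$$

Combining this with (13) proves (11), because

$$b^{|T|-s}(2\pi)^{-d/2}=\beta^{|T|-s}(2\pi)^{-(s-1)/2}\le\beta^{k-s}(2\pi)^{-(s-1)/2}.\qquad\blacksquare$$

### B. The Lower Bound

The main point is that the sources which are hard to distinguish from a given source occupy little Fisher volume. This is not a local statement, since $\mathbf F$ can vary without bound among such sources. We compare $\mathbf F$ with its values at reference points that dominate the source coordinatewise. Such domination also underlies the ratio covers of [3]. Our reference points are built from the minimizer of a logarithmic barrier, a standard device of convex optimization.

*Lemma 1:* Let $t^0\in(0,\infty)^k$ and $H(t)=\sum_y\big(\sqrt{(\mathbf Pt)_y}-\sqrt{(\mathbf Pt^0)_y}\big)^2$. Then

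$$\int_{(0,\infty)^k}e^{-H(t)}\sqrt{\det\mathbf F(t)}\,dt\le103^k.\tag{15}$$

*Proof:* The function $H$ is smooth and convex. By the triangle inequality, $H(t)\ge\big(\sqrt{\sum_xt_x}-\sqrt{\sum_xt^0_x}\big)^2$. Hence $H(t)-\sum_x\ln t_x$ has a minimizer $c\in(0,\infty)^k$, at which $\partial_xH(c)=1/c_x$. Convexity gives $H(t)\ge H(c)+\sum_xt_x/c_x-k$. Since $H(t^0)=0$ and $H(c)\ge0$, we obtain

$$H(c)\le k,\qquad H(t)\ge\sum_x\frac{t_x}{c_x}-k.\tag{16}$$

Define $a=a(t)$ by $a_x=t_x^0+c_x\lceil t_x/c_x\rceil$. Then $t+t^0\le a\le t+t^0+c$ coordinatewise. The inequality $(\sqrt p-\sqrt q)^2\ge(p-q)^2/(2p+2q)$ gives

$$H(t)\ge\tfrac12(t-t^0)^T\mathbf F(a)(t-t^0).\tag{17}$$

Next we compare $\mathbf F(t)$ with $\mathbf F(a)$. Let $\mathcal B=\{y:(\mathbf Pa)_y>9(\mathbf Pt)_y\}$. For $y\in\mathcal B$, write $p=(\mathbf Pc)_y$, $q=(\mathbf Pt^0)_y$, and $u=(\mathbf Pt)_y$. Then $p+q>8u$, so $\max(p,q)>4u$ and

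$$\tfrac12\sqrt p\le\sqrt{\max(p,q)}-\sqrt u\le|\sqrt p-\sqrt q|+|\sqrt q-\sqrt u|.$$

Put $b_x=c_x\sum_{y\in\mathcal B}P_{yx}$. Squaring the last inequality and summing over $\mathcal B$ gives

$$\sum_xb_x=\sum_{y\in\mathcal B}(\mathbf Pc)_y\le8[H(c)+H(t)]\le8[k+H(t)].\tag{18}$$

We use the definition of $\mathcal B$ for the outputs outside it, and (3) for those inside it, to get

$$\mathbf F(t)\preceq9\mathbf F(a)+\operatorname{diag}\left(\frac{b_x}{c_xt_x}\right).$$

Expand the determinant of the right side in principal minors. Since the square root is subadditive,

$$\sqrt{\det\mathbf F(t)}\le\sum_{T\subseteq\mathcal X}3^{|T|}\sqrt{\det\mathbf F(a)_{TT}}\ \prod_{x\notin T}\sqrt{\frac{b_x}{c_xt_x}},$$

where the empty set is included. We have $\sqrt{b_x}\le\sqrt{12/e}\;e^{b_x/24}$, and $\prod_xe^{b_x/24}\le e^{(k+H(t))/3}$ by (18). After multiplication by $e^{-H(t)}$, two factors $e^{-H(t)/3}$ remain. We bound one by (16) and the other by (17). The integrand of (15) is then at most

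$$e^{2k/3}\sum_T3^{|T|}\sqrt{\det\mathbf F(a)_{TT}}\;e^{-\frac16(t-t^0)^T\mathbf F(a)(t-t^0)}\prod_xe^{-t_x/(3c_x)}\prod_{x\notin T}\sqrt{\frac{12}{e\,c_xt_x}}.$$

We integrate the term of a given $T$. First fix $t_x$ for $x\notin T$, and fix the integers $j_x=\lceil t_x/c_x\rceil\ge1$ for $x\in T$. On the resulting cell, $a$ is constant and $e^{-t_x/(3c_x)}\le e^{-(j_x-1)/3}$ for $x\in T$. The quadratic form is nonnegative, so completing the square gives

$$\int_{\mathbb R^T}\sqrt{\det\mathbf F(a)_{TT}}\;e^{-\frac16(t-t^0)^T\mathbf F(a)(t-t^0)}\,dt_T\le(6\pi)^{|T|/2}.$$

(If the determinant is zero, the term vanishes.) The sum over each $j_x$ contributes $(1-e^{-1/3})^{-1}$. The integral over each $t_x$ with $x\notin T$ contributes $\sqrt{12/e}\,\sqrt{3\pi}$. Summing over $T$, the left side of (15) is at most

$$\left[e^{2/3}\left(\frac{3\sqrt{6\pi}}{1-e^{-1/3}}+6\sqrt{\frac\pi e}\right)\right]^k<103^k.\qquad\blacksquare$$

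*Proof of Theorem 3:* The case $s=1$ is trivial. Otherwise, after restricting the channel to the inputs in $S$, we may assume that $S=\mathcal X$. Write $J$ for the measure $J_{\mathcal X}(\cdot)$, and let

$$\rho(\theta,\theta')=\sum_y\sqrt{(\mathbf P\theta)_y(\mathbf P\theta')_y}.$$

Fix $\theta'\in\Lambda_{\mathcal X}$ and apply Lemma 1 with $t^0=n\theta'/2$. Substitute $t=nu^2\theta/2$, where $u>0$ and $\theta\in\Lambda_{\mathcal X}$. Since $\mathbf F$ is homogeneous of degree $-1$,

$$\sqrt{\det\mathbf F(t)}\,dt=2\left(\frac n2\right)^{k/2}u^{k-1}\,du\,J(d\theta),\qquad H(t)=\frac n2(1-u)^2+nu\,[1-\rho(\theta,\theta')].$$

Keep only the range $1-1/(2\sqrt n)\le u\le1$. There $u\ge1/2$ and $e^{-H(t)}\ge e^{-1/8}e^{-n(1-\rho)}\ge\rho^n/2$. Hence

$$n^{(k-1)/2}\int\rho(\theta,\theta')^n\,J(d\theta)\le\big(103\sqrt8\big)^k<e^{6k}.\tag{19}$$

The remaining step is the mutual information bound of Haussler and Opper [6], whose short proof we include. Let $\Theta$ have the prior $w$ obtained by normalizing $J$ on $\mathcal E$. Then

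$$\begin{aligned}\sup_{\theta\in\mathcal E}nR_n(Q,\theta)&\overset{(a)}\ge I(\Theta;Y^n)\\&\overset{(b)}\ge-E\ln\int\sqrt{\frac{p_\theta(Y^n)}{p_\Theta(Y^n)}}\,w(d\theta)\\&\overset{(c)}\ge-E\ln\int\rho(\theta,\Theta)^n\,w(d\theta)\\&\overset{(d)}\ge\ln\big[n^{(k-1)/2}J(\mathcal E)\big]-6k.\end{aligned}$$

Step (a) holds because the Bayes mixture minimizes the $w$-average redundancy. The difference between the two sides of (b) is the expected divergence of the posterior from the distribution proportional to $\sqrt{p_\theta(Y^n)}\,w(d\theta)$, which is nonnegative. Step (c) is Jensen's inequality given $\Theta$, and (d) is (19). ■

## IV. Asymptotic Redundancy

The first order behavior can be decided without computing any volumes. Let $r_y=\sum_xP_{yx}$ and

$$\mathbf K\triangleq\mathbf P^T\operatorname{diag}(r_y)^{-1}\mathbf P=\mathbf F(\mathbf 1).$$

This is a normalized version of the matrix $\mathbf P^T\mathbf P$ used in [10]. It is positive semidefinite and doubly stochastic, so its eigenvalues satisfy $1=\lambda_1\ge\dots\ge\lambda_k\ge0$. Apart from $\lambda_1$, they are the squared canonical correlations between a uniform input and its output. For $a>0$, define

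$$\Psi_n(a)\triangleq\frac12\sum_{i=1}^k\min\left\{\ln\frac nk,\ a\ln\frac1{\lambda_i}\right\}.$$

Let $\mathbf B$ be the Gram matrix of the vectors $\mathbf p_x-\mathbf p_k$, $x<k$.

*Theorem 4:* For every channel and every $n\ge k$,

$$\Psi_n(\tfrac12)-9k\le n[R_n(\Lambda)-R_n(\Xi)]\le\Psi_n(1)+9k.\tag{20}$$

*Corollary 1:* Let $n\to\infty$ with $k=o(n)$, and let the channel depend on $n$ in any way. Then $R_n(\Xi)/R_n(\Lambda)\to1$ if and only if, for every $\varepsilon>0$, the fraction of the eigenvalues of $\mathbf K$ that are smaller than $(k/n)^\varepsilon$ tends to zero.

*Corollary 2:* Let $\det\mathbf B>0$. For every $n\ge1$, every code $Q$, and every $\tau>0$,

$$nR_n(Q,\theta)\ge\frac{k-1}2\ln\frac n{k-1}+\frac12\ln\det\mathbf B-6k-\tau\tag{21}$$

outside a set of sources of probability at most $e^{-\tau}$ under the uniform prior on $\Lambda$ (equivalently, on $\Xi$).

The main terms in (20) differ by a factor of at most two, since $\Psi_n(1)\le2\Psi_n(\frac12)$. Section V shows that neither of the arguments $\frac12$ and $1$ can be improved.

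Each of the hypotheses of Theorems 2–4 in [10] implies $\mathbf B\succeq n^{-\varepsilon/2}\mathbf I$, so those theorems follow from Corollary 2. The corollary uses the geometric mean of the eigenvalues in place of the smallest one. It also replaces the loss of order $\varepsilon\ln n$ per parameter by a constant.

*Proof of Theorem 4:* We first show that the principal minors of $\mathbf K$ satisfy

$$e^{-k/2}(\det\mathbf K_{SS})^{1/2}\le v_S\le e^{k/4}(\det\mathbf K_{SS})^{1/4}.\tag{22}$$

Write $\psi_U=\prod_{y\in U}\psi_y$ and $r_U=\prod_{y\in U}r_y$. In the notation of (2), $\det\mathbf K_{SS}=\sum_Ud_U^2/r_U$.

By (2), $\det\mathcal I_S$ is a sum of log-convex functions of $\theta$. Its square root is therefore log-convex, and hence convex. At the center of $\Lambda_S$ we have $\psi_y\le r_y/s$, so $\det\mathcal I_S\ge s^s\det\mathbf K_{SS}$ there. The Lebesgue measure of $\Lambda_S$ is $1/\Gamma(s)$. Jensen's inequality and (8) now give

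$$v_S\ge\frac{s^{s/2}\,\Gamma(s/2)}{\pi^{s/2}\,\Gamma(s)}\sqrt{\det\mathbf K_{SS}}\ge\left(\frac e{2\pi}\right)^{s/2}\sqrt{\det\mathbf K_{SS}}.$$

This implies the left inequality of (22), since $e/(2\pi)>1/e$.

For the right inequality, note that the matrix $[P_{yx}\theta_x/\psi_y]_{y\in U,\,x\in S}$ is row stochastic. Its determinant is thus at most 1 in absolute value, which means that $|d_U|\prod_{x\in S}\theta_x\le\psi_U$. By (2) and the Cauchy–Schwarz inequality,

$$\det\mathcal I_S(\theta)\prod_{x\in S}\theta_x\le\sum_U|d_U|\le\Big(\det\mathbf K_{SS}\sum_Ur_U\Big)^{1/2}.$$

Since $\sum_yr_y=k$, we have $\sum_Ur_U\le k^s/s!\le e^k$. Taking square roots and integrating against $\prod_{x\in S}\theta_x^{-1/2}$ completes the proof of (22).

Let $L=\ln(n/k)$. Eigenvalue interlacing gives $\det\mathbf K_{SS}\le\lambda_1\cdots\lambda_s$. Hence

$$\Delta_n\ge\min_s\Big\{\frac{k-s}2L+\frac14\sum_{i\le s}\ln\frac1{\lambda_i}\Big\}-\frac k4\ge\Psi_n(\tfrac12)-\frac k4.$$

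Conversely, let $s\ge1$ be the number of eigenvalues that are at least $k/n$. The principal minors of order $s$ sum to the $s$th elementary symmetric function of the eigenvalues. One of them is therefore at least $2^{-k}\lambda_1\cdots\lambda_s$. For that set $S$, (22) gives

$$\Delta_n\le\Psi_n(1)+\frac{(1+\ln2)k}2\le\Psi_n(1)+k.$$

Both bounds in (20) now follow from (5). ■

*Proof of Corollary 1:* Here $L=\ln(n/k)\to\infty$, and $nR_n(\Lambda)=\frac{k-1}2L+O(k)$ by (9). By Theorem 4, the ratio tends to 1 if and only if $\Psi_n(1)/(kL)\to0$. Let $f_n(\varepsilon)$ be the fraction in the statement. For $0<\varepsilon\le1$,

$$\varepsilon f_n(\varepsilon)\le\frac{2\Psi_n(1)}{kL}\le\varepsilon+f_n(\varepsilon).$$

This proves the equivalence. ■

*Proof of Corollary 2:* We have $\mathcal I_{\mathcal X}=\mathbf C^T\operatorname{diag}(\psi)^{-1}\mathbf C$, where $\mathbf C$ has columns $\mathbf p_x-\mathbf p_k$ and $\mathbf B=\mathbf C^T\mathbf C$. A product of $k-1$ distinct components of $\psi$ is at most $(k-1)^{-(k-1)}$. The Cauchy–Binet formula thus gives $\det\mathcal I_{\mathcal X}\ge(k-1)^{k-1}\det\mathbf B$.

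Let $\mathcal E\subseteq\Lambda_{\mathcal X}$ be the set on which (21) fails, and let $\mu$ be its uniform probability. Its Lebesgue measure is $\mu/(k-1)!$, so

$$J_{\mathcal X}(\mathcal E)\ge\mu\,(k-1)^{-(k-1)/2}\sqrt{\det\mathbf B}.$$

If $\mu>0$, Theorem 3 applied to $\mathcal E$ gives $\ln\mu\le-\tau$. ■

## V. Redundancies with Specific Channels

In this section, $\ln^+u=\max(0,\ln u)$, and the channel parameter $\gamma$ may depend on $n$.

*1) The Binary Symmetric and Z Channels:* Suppose that the noisy bit probability ranges over an interval of length $\gamma$. Then $J_{\mathcal X}=2\arcsin\gamma$ for the binary symmetric channel, and $J_{\mathcal X}=2\arcsin\sqrt\gamma$ for the Z channel. By Theorem 1, uniformly in $\gamma$,

$$nR_n(\Xi_{\rm BSC})=\tfrac12\ln^+(n\gamma^2)+O(1),\qquad nR_n(\Xi_{\rm Z})=\tfrac12\ln^+(n\gamma)+O(1).$$

The two channels have the same matrix $\mathbf B$. For $\gamma=n^{-1/2}$, however, the first redundancy is bounded and the second grows as $\frac14\ln n$. Thus $\mathbf B$ alone does not determine the first order term.

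*2) The Symmetric Channel:* Let $\mathbf P=\gamma\mathbf I+(1-\gamma)\mathbf 1\mathbf 1^T/k$ with $0<\gamma\le1$, and let $n\ge k$. Then $\mathbf K=\mathbf P^2$ and $\lambda_2=\dots=\lambda_k=\gamma^2$. Since $\psi_x\ge\min(\theta_x,1/k)$,

$$\det\mathcal I_S=\gamma^{2(s-1)}\frac{\sum_{x\in S}\psi_x}{\prod_{x\in S}\psi_x}\le\gamma^{2(s-1)}\prod_{x\in S}\frac{1+k\theta_x}{\theta_x}\le\frac{\gamma^{2(s-1)}e^k}{\prod_{x\in S}\theta_x}.$$

Hence $v_S\le e^{k/2}\gamma^{s-1}$ and $\Delta_n\ge\Psi_n(1)-k/2$. The upper bound in (20) is therefore attained up to $O(k)$, and

$$nR_n(\Xi)=\frac{k-1}2\ln^+\frac{\gamma^2n}k+O(k),$$

uniformly in $\gamma$. For these channels, this replaces the factors $n^{\pm\varepsilon'}$ of [10, Theorem 5] by constants, and it covers arbitrarily strong noise.

*3) An Erasure Channel with a Masking Letter:* Let $k\ge4$. Each letter $x<k$ is received correctly with probability $\gamma$ and is erased otherwise. Letter $k$ produces a uniform output in $\{1,\dots,k-1\}$. Fix $k$ and let $\gamma$ be small.

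If $z_k=0$ and $\sum_xz_x=0$, then $z^T\mathbf Kz\le k\gamma^2\|z\|^2$. Thus at least $k-2$ eigenvalues are at most $k\gamma^2$, and for all sufficiently large $n$,

$$\Psi_n(a)\ge a(k-2)\ln\frac1\gamma-O_k(1).$$

On the other hand, $|\det\mathbf P|=(1-\gamma)\gamma^{k-2}$. On the region $\theta_k\le\gamma$, each of the $k-1$ unerased outputs has probability at most $2\gamma$. Integrating the square root of (2) over this region gives $J_{\mathcal X}\ge c_k\gamma^{(k-1)/2}$ for some $c_k>0$. Therefore

$$\Delta_n\le\frac{k-1}2\ln\frac1\gamma+O_k(1).$$

Given $a>\frac12$, choose $k$ with $a(k-2)>(k-1)/2$ and let $\gamma\to0$. The lower bound in (20) then fails with $\Psi_n(a)$ in place of $\Psi_n(\frac12)$.

*4) A Ternary Channel:* Let the columns of $\mathbf P$ be $(\frac12,\frac12,0)^T$, $(0,\gamma,1-\gamma)^T$, and $(0,0,1)^T$, with $0<\gamma\le\frac12$. By (2),

$$J_{\mathcal X}=\gamma\int_{\Lambda}\frac{d\theta_1\,d\theta_2}{\sqrt{\theta_1(\theta_1+2\gamma\theta_2)(1-\theta_1-\gamma\theta_2)}}.$$

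The region $\theta_1<\gamma$ contributes $O(1)$ to the integral, since the integrand there is $O((\gamma\theta_1\theta_2)^{-1/2})$. On the rest of the simplex, the integrand is within constant factors of $1/(\theta_1\sqrt{1-\theta_1})$. Hence $J_{\mathcal X}$ has order $\gamma\ln(1/\gamma)$. The largest volume of a two-letter subset is $J_{\{1,3\}}=\pi$. For $\gamma=n^{-a}$ with fixed $a>0$, Theorem 1 gives

$$nR_n(\Xi)=\begin{cases}(1-a)\ln n+\ln\ln n+O(1),&0<a\le\frac12,\\[2pt]\frac12\ln n+O(1),&a>\frac12.\end{cases}$$

In the second case the channel has full rank, yet the redundancy is governed by two of the three letters. The Fisher volume of the full family would give the wrong coefficient of $\ln n$.

## VI. Summary and Conclusions

For every known memoryless channel and every block length, the redundancy of noisy memoryless data equals the largest Fisher volume expression over the input subalphabets, to within an absolute constant per input letter. This holds both on the average and for individual sequences, and it turns the inequality of [10] into a two-sided estimate of the decrease. For $k=o(n)$, the first order term is preserved exactly when all but a vanishing fraction of the eigenvalues of $\mathbf K$ are at least $(k/n)^{o(1)}$. We have not determined the exact term of order $k$ for general sequences of channels, and the proofs do not cover sources with memory.
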